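# Finding the Homology of Decision Boundaries in Few Rounds of Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Dasarathy, Natesan Ramamurthy and Berisha showed that choosing labels one at a time greatly reduces the cost of recovering the homology of a decision boundary. We determine how much of this saving survives when labels must be requested in $r$ batches. For boundaries in $[0,1]^d$ with reach $\tau$ and bounded area that separate regions of constant volume, the optimal number of labels is $\Theta(\tau^{-d})$ in one round and $\Theta(\tau^{-(d-1)})$ with unlimited rounds. We find the optimal exponent for every $r$ in between. In dimension $d\ge3$ the full saving requires $\Theta(1/\tau)$ rounds. In the plane, once $r$ exceeds a polylogarithm, the optimal number of labels is $\Theta\big(\tau^{-1}(1+\sqrt{\log(1/\tau)}/\log r)\big)$; the square root comes from Jones's traveling salesman theorem. The lower bounds hold for noiseless labels and for merely deciding whether the boundary is connected.

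## 1 Introduction

The homology of a decision boundary summarizes the difficulty of a classification problem and has been used for model selection [2]. Only labels near the boundary are needed to compute it. Li et al. [1] exploited this by locating the boundary with the $S^2$ algorithm [3] and building a labeled Čech complex on the queried points. For a boundary of reach $\tau$ and bounded area under the uniform distribution, their bound is $O(\tau^{-(d-1)}\log^2(1/\tau))$ labels, against $O(\tau^{-d}\log(1/\tau))$ for passive sampling.

Their algorithm waits for each label before choosing the next query, whereas annotation is usually bought in batches. We ask how far their result can be improved in labels and rounds together. The label bound can be improved only by its logarithmic factors. The number of rounds can be reduced a great deal, but it must remain superpolylogarithmic in the plane and polynomial in every higher dimension.

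Earlier lower bounds for homology inference concern passive samples [5] or unions of balls [6], and the classical minimax theory of active learning treats boundaries that are graphs of functions [7]. We know of no earlier tradeoff between rounds and labels for homology. The closest work is on parallel optimization: Brânzei and Li [8] studied local search on grids in rounds (see also [9]), and Bubeck and Mikulincer [10] studied stationary points. In those problems a query returns a function value and one point must be found. Here a query returns one bit, the whole boundary must be checked, and its area is limited. The resulting exponents are different.

We borrow grid separators from [8, 11], random starting points from [12, 13], and unpredictable paths from [10, 14, 15]. Our few-round lower bound uses paths of shrinking scales, as in [8]. Tradeoffs of a similar shape are known for the depth and weight of trees on collinear points [16, 17].

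This paper makes two contributions:

- We prove lower bounds for every number of rounds, using two regions joined by a random wire that may be broken in one place.
- We give matching algorithms. The bounds agree up to a constant factor for every fixed $r$, for $r\ge C\log\log(1/\tau)$ when $d\ge3$, and for $r\ge\log^8(1/\tau)$ when $d=2$. In the remaining ranges they agree up to a power of $r$.

## 2 Preliminaries

### 2.1 The Decision Boundary and the Query Model

Let $d\ge2$ and $D=d-1$. Features are uniform on $\mathcal X=[0,1]^d$, labels lie in $\{0,1\}$, and $\mathcal M$ is the Bayes decision boundary. Let $\mathcal P_\tau$ be the class of distributions satisfying the following assumptions, which follow those of [1].

**Assumption 1.** $\mathcal M\subset[\tau,1-\tau]^d$ is a nonempty smooth closed hypersurface of reach at least $\tau$ and area at most $A$. The Bayes label changes across $\mathcal M$.

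**Assumption 2.** At distance more than $w=\omega\tau$ from $\mathcal M$, the observed label is the Bayes label.

**Assumption 3.** Every component of $\mathcal X\setminus\mathcal M$ has volume at least $\beta$.

We fix $0\le\omega<3-\sqrt8$, $0<\beta\le1/6$ and $A\ge A_0(d)$, where $A_0(d)$ comes from Appendix B. All constants may depend on $d,\omega,\beta,A$, but not on $\tau$ or $r$, and $\tau$ is sufficiently small. We write $\|\cdot\|$ for the maximum norm.

In each of $r$ rounds, a randomized learner chooses finitely many points of $\mathcal X$ and then receives their labels. It must output the Betti numbers of $\mathcal M$ with probability at least $9/10$ for every member of $\mathcal P_\tau$. Let $N(\tau,r)$ be the infimum, over such learners, of the worst-case expected number of labels.

### 2.2 The Labeled Čech Complex on a Grid

**Definition 1** ([2]). Given labeled points, let $V$ be the set of points with label $0$ that lie within distance $\gamma$ of a point with label $1$. The $(\epsilon,\gamma)$-labeled Čech complex is the nerve of the balls of radius $\epsilon$ centered on $V$.

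We use the following consequence of [4, Proposition 7.1] and the nerve theorem.

**Proposition 1.** If the Hausdorff distance between $V$ and $\mathcal M$ is less than $\varrho<(3-\sqrt8)\tau$, then for $\epsilon=(\varrho+\tau)/2$ this complex is homotopy equivalent to $\mathcal M$.

Put $\gamma=((3-\sqrt8)\tau-w)/3$ and $\varrho=w+2\gamma$. Let $m\asymp1/\tau$ be the least power of two with $2\sqrt d/m\le\gamma$. Divide $\mathcal X$ into $m^d$ equal cells and fix any *representative* point in each. Each representative is labeled at most once. Lattice points $u,v$ are *adjacent* if $\|u-v\|=1$, and lattice diameters use the same norm.

**Lemma 1.** Every outcome of the labels of the representatives determines a set $K\subset\mathbb Z^d\cap[-2m,2m]^d$ with these properties.

- **(a)** $|K|=O(m^D)$, and every component of $K$ has diameter at least $c_0m$, for a constant $c_0>0$.
- **(b)** Whether $v\in K$ is decided by the labels of $O(1)$ representatives that depend only on $v$. We call this *probing* $v$.
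- **(c)** Once every point of $K$ has been probed, the labeled Čech complex of the representatives is known. It is homotopy equivalent to $\mathcal M$.

The learner's task is thus to find a hidden lattice set with large components.

## 3 Active Learning in Rounds

### 3.1 The Algorithms

**Refinement.** Since the components of $K$ are large, a small cube meets $K$ only if its surface does. Each round subdivides the cubes known to meet $K$ and probes the new surfaces.

**Parallel search.** With more rounds, the learner finds the coarse cubes by following $K$ from many random starting points at once, and then refines them.

**Tracking in the plane.** Where $K$ is close to a line, its continuation can be found at a cost proportional to its distance from that line. The learner follows $K$ in this way at one in every $\Theta(\log r)$ dyadic scales. A separate step finds the branches that were missed.

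### 3.2 Query Complexity in $r$ Rounds

Define
$$\theta_r=\Big(\sum_{j=0}^{r-1}(d-1)^{-j}\Big)^{-1}.$$
Thus $\theta_r=1/r$ when $d=2$, and in general $\theta_r$ decreases from $1$ to $(d-2)/(d-1)$.

**Theorem 1.** For all $d\ge2$ and $r\ge1$,
$$c\,r^{-2d}\,\tau^{-(d-1)-\theta_r}\le N(\tau,r)\le C\,r\,\tau^{-(d-1)-\theta_r}.$$

**Theorem 2.** For $d\ge3$ and $r\ge C\log\log(1/\tau)$,
$$N(\tau,r)\asymp\tau^{-(d-1)}\Big(1+\frac1{r\tau}\Big)^{\frac{d-2}{d-1}}.$$
The lower bound holds for every $r\ge1$.

**Theorem 3.** For $d=2$ and $r\ge\log^8(1/\tau)$,
$$N(\tau,r)\asymp\frac1\tau\Big(1+\frac{\sqrt{\log(1/\tau)}}{\log r}\Big).$$
The lower bound holds for every $r\ge2$.

**Corollary 1.** With unlimited rounds the query complexity is $\Theta(\tau^{-(d-1)})$. For any sufficiently large constant $C_1$, the least $r$ with $N(\tau,r)\le C_1\tau^{-(d-1)}$ is $\Theta(1/\tau)$ if $d\ge3$, and $\exp\big(\Theta(\sqrt{\log(1/\tau)})\big)$ if $d=2$.

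**Remark 1.** The exponent $e$ in $N(\tau,r)=\tau^{-e+o(1)}$ takes the following values.

| | $r=1$ | $r=2$ | $r=3$ | $r=\log(1/\tau)$ | $r=\tau^{-1/2}$ | $r\ge1/\tau$ |
|---|---|---|---|---|---|---|
| $d=2$ | 2 | 3/2 | 4/3 | 1 | 1 | 1 |
| $d=3$ | 3 | 8/3 | 18/7 | 5/2 | 9/4 | 2 |
| $d=4$ | 4 | 15/4 | 48/13 | 11/3 | 10/3 | 3 |

For $d\ge3$, any algorithm that meets the label bound of [1] needs $\tau^{-1}/\operatorname{polylog}(1/\tau)$ rounds.

**Remark 2.** The lower bounds use $w=0$ and only require telling $\beta_0(\mathcal M)=1$ from $\beta_0(\mathcal M)=2$. They apply to unlabeled pools of any size, since our learner can generate a pool itself. The algorithms recover the homotopy type and tolerate arbitrary labels within distance $w$ of $\mathcal M$. They run on any pool meeting every cell, which a sample of size $O(\tau^{-d}\log(1/\tau))$ does with high probability.

The proofs are in the appendices; here is the idea of the lower bounds. Two boxes are joined by a thin wire, and the learner must see most of the wire to know that it is unbroken. In units of $\tau$, the wire wanders so that its position $\Delta$ steps of length $s$ ahead is spread over about $s^D\Delta$ places. Each round advances the learner a few steps for free, and each further step costs about $s^D$ labels.

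The wandering at scale $2^is$ has slope about $2^{i/D-i}$. For $d\ge3$ these slopes are summable. In the plane they are not, and a wire of bounded length that wanders at $k$ scales can afford slope $1/\sqrt k$ at each. The learner must then pay a $1/\sqrt k$ fraction of the wire's length once in every $\log r$ scales, which gives the factor $\sqrt k/\log r$. Jones's theorem shows that no planar boundary wanders more.

## 4 Conclusions

We have determined the optimal exponent for recovering the homology of a decision boundary in every fixed dimension and for every number of rounds. The bounds are tight up to constants except when $r$ is unbounded but below $C\log\log(1/\tau)$ for $d\ge3$, or below $\log^8(1/\tau)$ for $d=2$. There a factor polynomial in $r$ remains undetermined.

## Appendices

Appendix A proves Lemma 1 and the upper bounds in Theorems 1 and 2. Appendix B constructs the hard boundaries, and Appendix C proves all three lower bounds. Appendix D proves the upper bound in Theorem 3.

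## A Refinement and Parallel Search

### A.1 Proof of Lemma 1

Suppose two representatives within distance $\gamma$ have different labels. Then one is within $w$ of $\mathcal M$, or the segment between them meets $\mathcal M$. So $V$ lies within $w+\gamma$ of $\mathcal M$.

Conversely, consider the normal segment of half-length $w+\gamma$ at $p\in\mathcal M$. Cells have diameter at most $\gamma/2$, so the representatives of the cells at its ends have opposite labels. Hence two touching cells along the segment have opposite labels, and $V$ has a point within $w+3\gamma/2$ of $p$. Proposition 1 therefore applies.

Index the cells by lattice points. Let $K$ be the union of the lattice cubes of radius $\lceil m\tau\rceil+1=O(1)$ centered at the cells of $V$. This gives (b) and (c).

Every ball of radius $\tau/4$ centered on $\mathcal M$ contains area $\Omega(\tau^D)$ of it [4, Lemma 5.3]. So $O(\tau^{-D})$ balls of radius $\tau$ cover $\mathcal M$, and $|K|=O(m^D)$. Every cell meeting $\mathcal M$ belongs to $K$, and each cube in the definition of $K$ contains such a cell. Thus each component of $K$ contains all cells meeting some component of $\mathcal M$. That component encloses volume at least $\beta$, so its diameter is at least $\beta^{1/d}$. This proves (a). ∎

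### A.2 The Upper Bound in Theorem 1

For a power of two $s\ge1$, an *$s$-cube* is a set $s(v+[0,1]^d)$ with $v\in\mathbb Z^d$. To *test* it is to probe the $O(s^D)$ lattice points on its surface. If $s<c_0m$, a test finds a point of $K$ exactly when the cube meets $K$. The concentric cube of side $3s$ then contains $\Omega(s)$ points of $K$, so
$$K\text{ meets }O(m^D/s)\text{ of the }s\text{-cubes}.\tag{1}$$

Testing all $s$-cubes costs $O(m^d/s)$ probes. Given the $s$-cubes that meet $K$, testing their $s'$-subcubes takes one round and, by (1), costs
$$O(m^Ds^D/s').\tag{2}$$
When $s'=1$, this probes all of $K$.

For $x\ge1$, set $q=x^{\theta_r}$ and $a_i=q^{D^{-1}+\dots+D^{-(r-i)}}$ for $0\le i\le r$. Then
$$a_0=x^{1/D},\qquad a_r=1,\qquad a_{i-1}^D/a_i=q,\qquad a_{i-1}/a_i\ge q^{D^{-r}}.\tag{3}$$
Take $x=m$. In round $i$, use as side the largest power of two not exceeding $\min(a_i,c_0m/2)$, skipping repeated sides. Each round costs $O(m^Dq)$ probes. ∎

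### A.3 The Upper Bound in Theorem 2

Choose a power of two $R\asymp\min(r,m)$ with $R\le r/8$. Let $s$ be the largest power of two not exceeding $(m/R)^{1/D}$. Since $D\ge2$, we can take $R/m$ small enough that $4Rs<c_0m$. Distances between $s$-cubes will refer to their indices. There are $O(Rm^D/s)$ cubes in all.

In the first round, test every cube with an index coordinate divisible by $R$. Also test each cube independently with probability $1/R$. This takes $O(m^D/s)$ tests in expectation. A cube is *found* when its test succeeds.

Next run phases $j=0,\dots,\log_2R$. Phase $j$ has $R2^{-j}$ rounds. In each, test all untested cubes within distance $4^j$ of a cube found in the preceding round.

Fix a cube $v$ meeting $K$. Its component is large, so there is a simple path of cubes meeting $K$ that starts at a cube with a coordinate divisible by $R$, ends at $v$, and stays within distance $R$ of $v$. Until $v$ is found, the last found cube on this path was found in the latest round, since otherwise its successor would have been tested. It therefore advances at least $4^j$ steps per round in phase $j$, and $v$ is certainly found by the end of the last phase.

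The same argument shows that $v$ is found by the end of phase $j$ if any of the last $2^jR$ cubes on the path is tested in the first round. This fails with probability at most $e^{-2^j}$. A cube found in phase $j$ triggers $O(4^{jd})$ tests. By (1), the expected total number of tests is
$$O(m^D/s)\sum_{j\ge0}4^{jd}e^{-2^{j-1}}=O(m^D/s).$$
So at most $2R$ rounds and $O(m^Ds^{D-1})$ expected probes find all $s$-cubes meeting $K$.

Finally, refine through the sides $\max(1,s/b_i)$, where $b_i=2^{2^i+i}$ and $i\ge0$. This takes $O(\log\log m)$ rounds. Since $b_{i+1}/b_i^D\le2^{1-i}$, the costs (2) sum to $O(m^Ds^{D-1})=O(m^D(m/R)^{1-1/D})$. ∎

## B Decision Boundaries Built from a Wire

Let $L\asymp1/\tau$ be a power of two and put $W=L^{1/D}$. Let $n\asymp L^D$ be a multiple of $L$, with $n=L$ when $D=1$. Both $L$ and $n$ are specified below.

For $\Phi:[0,n]\to\mathbb R^D$ and a *column* $t\in\{0,\dots,n-1\}$, let $B_t$ be the smallest lattice box containing $\lfloor\Phi(t)\rfloor$ and $\lfloor\Phi(t+1)\rfloor$. Call $\Phi$ a *profile* if it vanishes at multiples of $L$, satisfies $\|\Phi\|\le W$, and has $\sum_t|B_t|\le3^Dn$. The last condition holds whenever $\Phi$ is 1-Lipschitz.

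A *player* makes guesses $(t,y)$ in $r$ rounds and learns which of them *hit*, meaning $y\in B_t$. The *offset* of a guess is $\|y-\Phi(t)\|$. A hit implies
$$\|y-\Phi(t)\|\le1+\|\Phi(t+1)-\Phi(t)\|.\tag{4}$$

**Lemma 2.** An $r$-round learner with expected cost at most $N$ yields an $r$-round player with the following guarantee. For every profile, it makes at most $2^dN$ guesses in expectation and hits each given column with probability at least $4/5$. In particular, $N=\Omega(n)$.

*Proof.* **Smoothing.** Fix a smooth even function $\chi$ supported in $[-1,1]$, strictly decreasing on $[0,1]$, with $\chi(x)+\chi(1-x)=1$ there. For a finite set $U\subset\mathbb Z^d$ put
$$F(x)=\sum_{v\in U}\prod_{i=1}^d\chi(x_i-v_i).$$
On each unit lattice cube, $F$ is the multilinear interpolation of $1_U$ after a monotone change of each coordinate.

Only finitely many local patterns occur. By Sard's theorem, some $\lambda\in(0,1)$ is a regular value for all of them. The hypersurface $\{F=\lambda\}$ then has area $O(1)$ per cube. Its reach, which is the infimum of $|x-y|^2/(2\operatorname{dist}(y-x,T_x))$ over its pairs of points, is at least a constant $c_d>0$. Indeed, nearby pairs lie in finitely many compact smooth patterns, and pairs at distance at least $1$ contribute at least $1/2$.

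Choose $L$ maximal with $c_d/(8L)\ge\tau$, and identify $\mathcal X$ with $[0,8L]^d$ by scaling. The label is $1$ where $F\ge\lambda$ and $0$ elsewhere.

**The wire.** Let $U$ contain two solid boxes: the lattice points of $[\frac1{20},\frac3{10}]\times[\frac1{10d},1-\frac1{10d}]^D$, in the coordinates of $\mathcal X$, and those of its mirror image. Between them place a grid of disjoint *lanes* parallel to the first axis. Each has length $L$ and transverse side $2\lceil W\rceil+5$, and together they fill a central cross-section of side $4L$ as far as possible.

Order the lanes so that consecutive lanes are neighbors, and drop the last if necessary to make their number $J$ odd. Then $J\asymp L^{D-1}$, with $J=1$ in the plane. Put $n=JL$.

Lay the columns along the lanes in order, reversing direction in alternate lanes. In column $t$, add $B_t$ to $U$, translated to the axis of its lane. Join the axes of consecutive lanes by straight rows just beyond their ends, and join the two free ends to the solid boxes by straight rows. This is the *intact* set. The set *broken at $t$* is obtained by deleting the copy of $B_t$.

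**Topology.** The intact set is connected by lattice edges, because $B_t\cap B_{t+1}\ne\emptyset$. A broken set consists of two such pieces, and no unit cube meets both. In each case the complement is also connected by lattice edges. To see this, note that in each slice perpendicular to the first axis, $U$ is a union of mutually nonadjacent boxes, and is at most one interval in the plane. So every empty point can reach the outside within its slice.

From any point of a cube, one can move to a vertex, one coordinate at a time, without decreasing a multilinear function. One can also do so without increasing it. It follows that $\{F<\lambda\}$ is connected, and that $\{F>\lambda\}$ has one component in the intact case and two in the broken case. By Jordan–Brouwer separation, $\beta_0(\mathcal M)$ is $1$ or $2$ respectively.

Each complementary component has volume at least $1/6$. The boundary meets $O(L^D)$ unit cubes, so its area in $\mathcal X$ is at most a constant $A_0(d)$. All these distributions therefore lie in $\mathcal P_\tau$.

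**The player.** A label is determined by $1_U$ at the $2^d$ vertices of one cube. So the player can simulate the learner on the intact set with at most $2^d$ guesses per label. With the same coins, the runs on the intact set and on the set broken at $t$ agree unless column $t$ is hit. Both runs are correct with probability at least $4/5$, and then their outputs differ. ∎

## C Proofs of the Lower Bounds

Fix a player as in Lemma 2. We may assume that it never repeats a guess.

### C.1 The Cost of Crossing a Block

Let $T$ be the least power of two with $T\ge12r$. Let $s$ be a power of two, and let $0<\alpha\le1$ satisfy $\alpha s\ge1$. A *block* is an interval of length $sT$, divided into $T$ *segments* of length $s$. Taking its left end as the origin, define
$$\Psi(t)=\alpha s\sum_{i=0}^{\log_2T-1}2^{i/D}\sum_{z=1}^{T2^{-i}-1}\xi_{i,z}\,\Lambda\Big(\frac t{2^is}-z\Big),\qquad \Lambda(x)=\max(0,1-|x|).\tag{5}$$
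The $\xi_{i,z}$ are independent and uniform on $[-1,1]^D$. The function $\Psi$ vanishes at the ends of the block, is affine on each segment, and satisfies
$$\|\Psi\|\le\alpha s\sum_i2^{i/D}\le\alpha s(T-1),\qquad \operatorname{Lip}\Psi\le2\alpha\sum_i2^{i/D-i}.\tag{6}$$

**Lemma 3.** Let $\Phi$ be a random profile that is fixed outside a block and equals $\Phi_0+\Psi+\Xi$ on it. Suppose that:

- $\Phi_0$ is fixed, and $\Phi_0$ and $\Psi$ are always 1-Lipschitz;
- $\Psi$ and the restrictions of $\Xi$ to the $T$ segments are mutually independent;
- $\|\Xi\|\le\alpha s$, and $\mathbb E\|\Xi(t+1)-\Xi(t)\|^D\le1$ for each column $t$.

Then the expected number of guesses in the block with offset in $(\alpha s/8,\,4\alpha sT]$ is at least $cT(\alpha s)^D$.

*Proof.* **Unpredictability.** Number the segments $1,\dots,T/2$ from the nearer end of the block. Call this number the *depth* of a segment and of the guesses in it. Let $\mathcal F_j$ be generated by $\Xi$ on the segments of depth at most $j$, together with the coefficients whose tents are nonzero somewhere on those segments. For a fixed guess $x=(t,y)$, let $H_x$ be the event that it hits. Then $H_x\in\mathcal F_{\operatorname{dep}(x)}$.

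Suppose $\Delta=\operatorname{dep}(x)-j\ge3$, and choose $i$ with $2^{i+1}\le\Delta-1<2^{i+2}$. The level-$i$ tent centered nearest to $t$ has value at least $1/2$ at $t$. Its support lies within $\frac32 2^is<(\Delta-1)s$ of $t$, so its coefficient is not among the generators of $\mathcal F_j$. Given all other variables, the density of $\Phi(t)$ is therefore at most
$$\frac1{(\alpha s)^D2^i}\le\frac4{(\alpha s)^D\Delta}.\tag{7}$$
By (4), a hit has offset at most $3+\|\Xi(t+1)-\Xi(t)\|$, and this increment is independent of $\mathcal F_j$. Hence
$$\mathbb P(H_x\mid\mathcal F_j)\le\frac C{(\alpha s)^D\Delta}.\tag{8}$$

**Information from misses.** Fix the player's coins. Let $X_u$ be the set of its guesses in the block during rounds $1,\dots,u$. For a fixed set $X$, let $H_j(X)$ be the event that some member of depth greater than $j$ hits, and put $\pi_j(X)=\mathbb P(H_j(X)\mid\mathcal F_j)$.

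Set $j_0=0$. Let $j_u$ be the least $j\ge j_{u-1}+3$ such that
$$H_j(X_u)\text{ does not occur}\quad\text{and}\quad\pi_j(X_u)\le\tfrac12.$$
Both conditions hold for $j\ge T/2$. The *history* $\mathcal G_u$ consists of $j_1,\dots,j_u$ and the variables generating $\mathcal F_{j_u}$. It determines all answers so far, and hence $X_{u+1}$.

We claim that, given $\mathcal G_u$, the remaining variables have density at most $2$ with respect to their prior law. Fix values of $j_1,\dots,j_u$, and write $j=j_u$. Run the player with every guess of depth greater than $j$ answered "miss". This produces $\mathcal F_j$-measurable sets $X'_1,\dots,X'_u$.

The fixed values can arise only if $H_j(X'_u)$ fails. When it fails, the modified run is the real run through round $u$, and whether the fixed values arise is decided by $\mathcal F_j$. So the conditional law is the prior conditioned on the failure of $H_j(X'_u)$. That event has probability at least $1/2$ given $\mathcal F_j$, by the definition of $j_u$. This proves the claim.

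**Charging progress to guesses.** Call $j$ *skipped* if $j_{u-1}+3\le j<j_u$ for some $u$. By the union bound, such a $j$ satisfies
$$\sum_{x\in X_u:\ \operatorname{dep}(x)>j}\big(1_{H_x}+2\,\mathbb P(H_x\mid\mathcal F_j)\big)\ge1,$$
where the conditional probabilities are computed with $x$ held fixed. For a guess $x$ made in round $v$, put $j(x)=j_{v-1}$ and
$$G_x=\sum_{j=j(x)+3}^{\operatorname{dep}(x)-1}\big(1_{H_x}+2\,\mathbb P(H_x\mid\mathcal F_j)\big).$$
The number of skipped indices is then at most $\sum_{x\in X_r}G_x$.

Call $x=(t,y)$ *relevant* if $\Delta=\operatorname{dep}(x)-j(x)\ge4$ and $\|y-\Phi_0(t)\|\le2+\alpha sT$. Relevance is determined by $\mathcal G_{v-1}$. Any other guess has $G_x=0$, because its sum is empty or it cannot hit. For a relevant guess, the claim, the tower property and (8) give
$$\mathbb E[G_x\mid\mathcal G_{v-1}]\le6\Delta\,\mathbb P(H_x\mid\mathcal F_{j(x)})\le C(\alpha s)^{-D}.$$

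Now average over the coins. With probability at least $4/5$, a column of depth $T/2$ is hit. In that case $j_r\ge T/2$, and at least $T/2-3r\ge T/4$ indices are skipped. So the expected number of relevant guesses is $\Omega(T(\alpha s)^D)$.

A relevant guess has offset at most $2+2\alpha sT\le4\alpha sT$. By the claim and (7), the conditional probability that its offset is at most $\alpha s/8$ is at most $2\cdot4^{-D}\cdot4/\Delta\le1/2$. The lemma follows. ∎

### C.2 The Lower Bound in Theorem 2

Here $D\ge2$. By (6), a small constant $\alpha$ makes $\Psi$ 1-Lipschitz with $\|\Psi\|\le sT^{1/D}$. If $(L/T)^{1/D}<2/\alpha$, the bound $N=\Omega(n)$ suffices.

Otherwise let $s$ be the largest power of two not exceeding $(L/T)^{1/D}$. Then $\alpha s\ge1$, $sT$ divides $L$, and $sT^{1/D}\le W$. Tile $[0,n]$ with blocks carrying independent copies of $\Psi$. The result is a profile. Apply Lemma 3 to each block, with $\Phi_0=\Xi=0$, after conditioning on the other blocks. This gives
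$$2^dN\ge\frac n{sT}\cdot cT(\alpha s)^D=\Omega\big(n(L/r)^{1-1/D}\big).\qquad∎$$

### C.3 The Lower Bound in Theorem 3

Here $D=1$ and $n=W=L$. Put $k=\log_2L$ and $\alpha=1/(5\sqrt k)$. If $\log_2T>\sqrt k$, the bound $N=\Omega(n)$ suffices. Otherwise, (6) shows that $\Psi$ is 1-Lipschitz.

For $g=0,1,\dots$, put $\ell_g=L(32T)^{-g}$ and $s_g=\ell_g/T$, continuing while $s_g\ge\sqrt L$. There are $\Omega(k/\log T)$ such *generations*. In generation $g$, tile $[0,L]$ with blocks of length $\ell_g$ carrying independent copies of (5) with $s=s_g$. Let $\Phi$ be the sum of all generations. Then $|\Phi|\le2\alpha L\le W$.

We check that the wire is short. Let $f_\sigma$ be the sum of the tents of half-width $\sigma$; at most $k$ values of $\sigma$ occur. We have $|f_\sigma|\le\alpha\sigma$ and $|f'_\sigma|\le2\alpha$, and $f'_\sigma$ is constant between consecutive multiples of $\sigma$. For $\sigma\le\sigma'$, integrating over the intervals of length $\sigma'$ gives
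$$\Big|\int f'_\sigma f'_{\sigma'}\Big|\le4\alpha^2L\,\sigma/\sigma'.$$
Consequently, for every outcome, any sum $f$ of distinct $f_\sigma$ satisfies
$$\int_0^L|f'|^2\le12\alpha^2kL\le L/2.\tag{9}$$
Thus $\sum_t|B_t|\le2L+\int|\Phi'|\le3L$, and $\Phi$ is a profile.

Fix $g$. Let $\Phi_0$ be the sum of the earlier generations and $\Xi$ the sum of the later ones. The function $\Phi_0$ is affine on each block of generation $g$. By (9), it is 1-Lipschitz on at least half of these blocks.

The restrictions of $\Xi$ to segments of generation $g$ are independent, and $|\Xi|\le\alpha s_g$. Each increment $\Xi(t+1)-\Xi(t)$ is a sum of at most $2k$ independent centered terms bounded by $\alpha$, so its mean absolute value is at most $1$. Lemma 3 therefore applies to each of the blocks just selected, after conditioning on $\Phi_0$ and on everything outside the block.

Hence the player makes $\Omega(\alpha L)$ guesses in expectation with offset in $(\alpha s_g/8,\,4\alpha\ell_g]$. These ranges are disjoint, since $4\alpha\ell_{g+1}=\alpha s_g/8$. Summing over $g$ gives
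$$N=\Omega(\alpha Lk/\log T)=\Omega(L\sqrt k/\log r).\qquad∎$$

### C.4 The Lower Bound in Theorem 1

Use (3) with $x=L$. We must show $N=\Omega(nq/r^{2d})$. Note that $q=L^{1-1/D}q^{D^{-r}}$. If $q^{D^{-r}}<16r$, the claim follows from Appendix C.2 when $D\ge2$, and from $N=\Omega(n)$ when $D=1$.

Otherwise let $s_i$ be the largest power of two not exceeding $a_i$, so that $s_i/s_{i+1}\ge8r$. For $0\le i\le r$, tile $[0,n)$ with half-open intervals of length $s_i$, and let $I_i(t)$ be the one containing $t$. With independent $\xi_I$ uniform on $[-1,1]^D$, define
$$\Phi(t)=\frac1r\sum_{i=0}^{r-1}\xi_{I_i(t)}\operatorname{dist}(t,\partial I_i(t)),\qquad\Phi(n)=0.$$
This is a 1-Lipschitz profile.

Call column $t$ *central* if, for every $i<r$, the interval $I_{i+1}(t)$ is at distance at least $s_i/(8r)$ from $\partial I_i(t)$. Each $i$ excludes at most a fraction $1/(2r)$ of the columns, so at least half are central.

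Fix a central $t$, and let $\rho_i$ be the first round in which a column of $I_i(t)$ is hit. If $t$ is hit, then $1\le\rho_0\le\dots\le\rho_r\le r$. So $\rho_i=\rho_{i+1}\le r$ for some $i$.

Fix $i$, and consider the run in which all guesses in $I_i(t)$ are answered "miss". It is independent of $\xi_{I_i(t)}$, and its guesses agree with the real ones through round $\rho_i$. By (4) and centrality, each of its guesses in $I_{i+1}(t)$ would hit with probability at most $p_i=(16r^2/s_i)^D$.

Let $Z_i(t)$ count the real guesses in $I_{i+1}(t)$. If $\rho_i=\rho_{i+1}\le r$, then either $Z_i(t)>1/(4rp_i)$, or one of the first $1/(4rp_i)$ guesses of the modified run in that interval would hit. Therefore
$$\mathbb P(\rho_i=\rho_{i+1}\le r)\le4rp_i\,\mathbb EZ_i(t)+\frac1{4r}.$$

Summing over $i$ gives $\sum_i4rp_i\,\mathbb EZ_i(t)\ge1/2$. Now sum over central $t$. Each guess is counted in $Z_i(t)$ for at most $s_{i+1}$ values of $t$, so
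$$\frac n4\le4r\cdot2^dN\sum_{i<r}p_is_{i+1}\le C\,r^{2D+2}N/q.\qquad∎$$

## D The Planar Algorithm

Let $d=2$, $k=\log_2m$ and $h=\lfloor(\log_2r)/7\rfloor$, so that $2^h\ge k$. We find $K$ with probability $1-o(1)$, using $O(m+m\sqrt k/h)$ probes in expectation. No point is probed twice.

A *square* is a $\sigma$-cube as in Appendix A.2. We write $\sigma(Q)$ for its side and $aQ$ for its concentric dilate. Fix a power of two $\sigma_*\asymp m$ with $201\sigma_*<c_0m$, and a sufficiently small absolute constant $\eta$ with $1/\eta$ a power of two. Sums below range over squares that meet $K$ and have side at most $\sigma_*$.

### D.1 Good and Bad Squares

Let $\lambda_Q$ be a line minimizing the largest distance to a point of $K\cap201Q$, and let $\operatorname{wd}(Q)$ be that distance.

Jones's theorem [18] states that every compact connected $\Gamma\subset\mathbb R^2$ satisfies $\sum_Qb(Q)^2/\sigma(Q)\le C\operatorname{length}(\Gamma)$. Here the sum is over dyadic squares, and $b(Q)$ is the width of the thinnest strip containing $\Gamma\cap3Q$. Our set $K$ has $O(m)$ points and $O(1)$ components, so it lies in such a $\Gamma$ of length $O(m)$. Moreover, $201Q$ lies in the triple of the ancestor of $Q$ of side $128\sigma(Q)$. Hence
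$$\sum_Q\operatorname{wd}(Q)^2/\sigma(Q)=O(m).\tag{10}$$

Choose a coordinate axis at angle at most $45^\circ$ to $\lambda_Q$. Call $Q$ *good* if all of the following hold, and *bad* otherwise:

- $\sigma(Q)\ge1/\eta$;
- $\operatorname{wd}(Q)\le\eta\sigma(Q)$;
- a path in $K\cap201Q$ joins the two lines perpendicular to that axis which bound $101Q$.

**Lemma 4.** $\sum_{Q\text{ bad}}\sigma(Q)=O(m)$.

*Proof.* Squares failing the first or second condition contribute $O(m)$, by (1) and (10). Suppose $Q$, of side $\sigma$, fails only the third. Take $p\in K\cap Q$. Up to four symmetric cases, the axis is horizontal and the component of $p$ in $K\cap201Q$ misses the right bounding line.

The component of $p$ in $K\cap\{x_1>p_1-\sigma\}$ is then confined to the thin strip around $\lambda_Q$, to the left of that line, and so stays inside $105Q$. Let $z$ be its lexicographically largest point. For each integer $u\in(p_1-\sigma,p_1]$, the point $z$ is the largest point of its component in $K\cap\{x_1\ge u\}$. This component is too small to be a component of $K$, so it meets the line $x_1=u$.

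For any $z\in K$, let $\nu(z)$ count the integers $u$ with these two properties. For fixed $u$, different points $z$ account for different points of $K$ on the line $x_1=u$. Thus $\sum_z\nu(z)\le|K|$. We have assigned $Q$ to a point $z\in105Q$ with $\nu(z)\ge\sigma$. Each $z$ receives $O(1)$ squares of each side, and hence total side $O(\nu(z))$. ∎

### D.2 Sweeps

The algorithm maintains a growing set $S\subset K$. Initially it tests all $\sigma_*$-squares and puts one point from each successful test into $S$. These tests discover a point in every component of $K$.

Call $Q$ *covered* if some line segment of length $8\sigma(Q)$, with midpoint in $Q$, has all its points within $\sigma(Q)/100$ of $S$. The algorithm can check this without probes. It has two operations on a square $Q$ of side $\sigma\ge1/\eta$ containing a point $p\in S$.

**Scan.** Test all $\eta\sigma$-squares in $11Q$, and add one point from each successful test to $S$.

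**Track.** This requires a *reference* $p'\in S\cap201Q$ with $|p-p'|\ge\sigma$. Exchange the axes if necessary so that the line $pp'$ has slope in $[-1,1]$. On each vertical line of the $\eta\sigma$-grid meeting $11Q$, probe windows of radius $1,2,4,\dots,\sigma$ around the line $pp'$, one per round. Stop at the first window containing a point of $K$, and add one such point to $S$.

Each operation costs $O(\sigma)$ probes, takes $O(k)$ rounds, and adds $O(1)$ points within $10\sigma$ of $p$.

Suppose $Q$ is good. Its crossing path meets each of the vertical lines within $O(\operatorname{wd}(Q)+1)$ of the line $pp'$, so tracking costs only $O(\operatorname{wd}(Q)+1)$. After either operation, $S$ is $O(\eta\sigma)$-dense along the segment of length $8\sigma$ centered at $p$ and parallel to $\lambda_Q$. So $Q$ is covered.

Choose $i_0$ uniformly modulo $h$. A side $2^i>1/\eta$ is *working* if $i\equiv i_0\pmod h$. The procedure $\mathrm{Sweep}(\sigma)$ lists the $\sigma$-squares currently meeting $S$ and treats them in parallel:

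1. If $\sigma=1/\eta$, it scans them.
2. If $\sigma$ is working, it tracks those with a reference and scans the others.
3. Otherwise it calls $\mathrm{Sweep}(\sigma/2)$ five times, and then scans the listed squares that are still not covered.

No square is operated on twice. A sweep takes $O(5^hk)$ rounds and leaves every listed good square covered.

**Lemma 5.** Let $Q$ be good, with side $\sigma$, and let $\pi$ be the orthogonal projection onto $\lambda_Q$.

- **(a)** Suppose a covered square of side $\sigma'\in\{\sigma/2,\sigma\}$ contains $u\in K\cap11Q$. Then every point of $\lambda_Q$ within $2\sigma'$ of $\pi u$ is within $\sigma'/100+\eta\sigma$ of $S$.
- **(b)** If every $\sigma/2$-square meeting $K\cap11Q$ is good, then $Q$ is not scanned in case 3.

*Proof.* (a) The covering segment lies within $\sigma'/100+\eta\sigma$ of $\lambda_Q$. Its projection therefore has half-length at least $3.9\sigma'$, with center within $\sqrt2\sigma'$ of $\pi u$. So the projection contains every point $z$ in question. Some $v\in S\cap201Q$ then has $|\pi v-z|\le\sigma'/100$, and $|v-\pi v|\le\eta\sigma$.

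(b) Let $p\in S\cap Q$ when $Q$ is listed. By (a), after the first recursive call all points of $\lambda_Q$ within $\sigma$ of $\pi p$ are within $\sigma/200+\eta\sigma$ of $S$. Applying (a) to points of $S$ near the ends of this range shows that each further call extends it by $0.9\sigma$ in both directions. After five calls the range exceeds $4\sigma$. Since $1/200+2\eta\le1/100$, the parallel segment centered at $p$ shows that $Q$ is covered. ∎

### D.3 Finding the Missed Branches

The algorithm runs $k$ phases. At the start of a phase, form the *Whitney squares* of $S$. These are the maximal squares $R$ such that $\sigma(R)=1$ or $\operatorname{dist}_\infty(R,S)>20\sigma(R)$. Maximality gives $\operatorname{dist}_\infty(R,S)\le41\sigma(R)$, so touching Whitney squares have comparable sides. Those meeting $K$ have side at most $\sigma_*/20$, and we discard those of side greater than $\sigma_*$. By (1), there are $O(m/\sigma)$ Whitney squares of side $\sigma$.

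A phase has three steps.

1. Test each Whitney square containing a previously discovered point of $K$, and each other one independently with probability $k^{-2}$. Then, for $3k^3$ rounds, test the Whitney squares touching those already found to meet $K$. Call the squares found *roots*.
2. For each root of side $1$, add its points of $K$ to $S$. For each larger root $R$, add a point $a\in K\cap R$ and a point $a'\in K\cap\partial(3R)$, obtained by probing $\partial(3R)$.
3. Call $\mathrm{Sweep}(\sigma)$ for $\sigma=\sigma_*,\sigma_*/2,\dots,1/\eta$, in that order.

The total number of rounds is $O(k^4+k^35^h)=O(2^{6h})$, which is at most $r$.

Every Whitney square meeting $K$ is joined, through such squares, to one containing a discovered point. A shortest such path either has at most $3k^3$ steps or offers $3k^3$ independent chances of an initial test. So step 1 misses the square with probability at most $e^{-3k}$. There are $O(m)$ such squares per phase, so with probability $1-o(1)$ none is ever missed.

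On that event, each phase divides $\max_{x\in K}\operatorname{dist}_\infty(x,S)$ by at least $20$. After $k$ phases, $S=K$.

**Lemma 6.** The roots of side greater than $1$, over all phases, have total side $O(m)$.

*Proof.* Within a phase, a *$\sigma$-link* is a pair of points at distance at most $\sigma$ that belong to $S$ when step 3 calls $\mathrm{Sweep}(\sigma)$. For $\sigma<1/\eta$, we require only that they belong to $S$ at the end of the phase. The pair $(a,a')$ of a root $R$ is a $4\sigma(R)$-link.

Given a $\sigma$-link, let $Q$ be a $\sigma$-square containing its first point. If $Q$ is bad, keep the link and *charge* $Q$. If $Q$ is good, the sweep covers it. By Lemma 5(a), both trisection points of the link are then within $\sigma/50$ of $S$. Use those nearby points to replace the link by three consecutive $\sigma/2$-links, and repeat. This process ends, because small squares are bad.

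We obtain a polygonal path from $a$ to $a'$ contained in the triples of the charged squares. Since $\|a-a'\|\ge\sigma(R)$, the distinct squares charged by $R$ have total side at least $\sigma(R)/3$. All vertices stay within $8\sigma(R)/50$ of the segment $aa'$, so the charged squares lie in $13R$.

A charged square thus misses $S$ at the start of the phase and meets $S$ at its end. It can therefore be charged in only one phase. At the start of that phase, every $x\in13R$ satisfies
$$14\sigma(R)<\operatorname{dist}_\infty(x,S)\le48\sigma(R),$$
so the sets $13R$ have bounded overlap. Each bad square is thus charged by $O(1)$ roots, and Lemma 4 completes the proof. ∎

### D.4 Counting the Probes

**Steps 1 and 2.** The initial tests cost $O(m)$, and the random tests cost $O(m/k)$ per phase in expectation. Roots of side $1$ and their neighbors lie within $O(1)$ of $K$, so they cost $O(m)$ in total. Larger roots and their neighbors cost $O(m)$ by Lemma 6.

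**Scans at nonworking sides.** Those of side $1/\eta$ cost $O(m)$ by (1). By Lemma 5(b), each of the others is near a bad square of comparable side. Their total side is $O(m)$ by Lemma 4.

**Scans at working sides.** Define the *birth size* of a point of $S$ as the side of the root, scanned square or tracked square that added it. Apart from the $O(1)$ initial points, a point of birth size $\sigma'$ is within $50\sigma'$ of an older point of $S$, in the maximum norm.

Suppose $Q$ has working side $\sigma$ and its point $p$ has no reference. Follow older points from $p$. While birth sizes are at most $\sigma$, this chain cannot leave the open ball of radius $\sigma$ around $p$, since its first point outside would be a reference. So that ball contains an initial point or a point of birth size greater than $\sigma$. Assign the cost of the scan to that point.

An initial point receives $O(m)$. A point of birth size $\sigma'$ receives $O(\sigma')$, and only $O(\sigma'2^{-h})$ if $\sigma'$ is working. Points added by roots or by nonworking scans therefore receive $O(m)$ in total. By (1), operations at a working side $\sigma'$ add $O(m/\sigma')$ points. Over all working sides these receive $O(km2^{-h})=O(m)$.

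**Tracking.** Bad squares cost $O(m)$ by Lemma 4. A good square costs $O(\operatorname{wd}(Q)+1)$, there are $O(m)$ squares in all, and each side is working with probability at most $1/h$. By Cauchy–Schwarz, (10) and (1), the expected cost is at most
$$O(m)+\frac Ch\sum_Q\operatorname{wd}(Q)\le O(m)+\frac Ch\Big(\sum_Q\frac{\operatorname{wd}(Q)^2}{\sigma(Q)}\Big)^{1/2}\Big(\sum_Q\sigma(Q)\Big)^{1/2}=O\Big(m+\frac{m\sqrt k}h\Big).$$

Together with Lemma 1, this proves the upper bound in Theorem 3. ∎
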